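# How Many Preference Labels Does Corruption Destroy? Exact Limits for Low-Rank Models with Many Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2024) rank $n$ responses from a preference matrix whose logit has rank $r$ and incoherence $\mu$, allowing $d<n/(512\mu^2r)$ corrupted comparisons per response. We determine how far this assumption can be relaxed for transitive preferences without ties. Suppose that $r\ge4$ is even, $n\ge4r^2d$, and the uncorrupted probabilities are seen exactly. The minimax expected number of mislabelled pairs is $0$ if $d<n/(4\mu^2r)$ and exactly $2(r-2)d^2$ if $d>n/(4\mu^2r)$. Above the threshold, incoherence therefore does not save a single label. If the output must be a ranking, the same lower bound holds and is tight within a factor of two. In rank two, recovery is exact whenever $n\ge4d+3$, whatever $\mu$ is. We also obtain sharp constants with missing comparisons. The lower bounds come from an explicit pair of models. The matching upper bounds come from a randomized decoder, which we do not claim is efficient.

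## 1 Introduction

Preference learning trains a language model on pairs of responses labelled "chosen" and "rejected". When some of the underlying comparisons have been tampered with, it matters how many labels will still be wrong after the best possible cleaning.

***Cleaning by low rank:*** Under the Bradley–Terry–Luce (BTL) model, the matrix of log-odds has rank two. The low-rank (LR) model of Rajkumar and Agarwal (2016) allows rank $r$. The RORATRON and CURATRON algorithms of Nguyen et al. (2024) apply robust principal component analysis (RPCA) to this matrix. Their fully observed guarantee is a ranking that misorders at most an $\epsilon$ fraction of pairs, provided each response is in $d<n/(512\mu^2r)$ corrupted pairs.

***The missing lower bound:*** Nguyen et al. describe this condition as information-theoretically tight, and they list minimax rates as an open direction. The condition comes from Netrapalli et al. (2014), whose tightness example is a block-diagonal matrix of ones. That example concerns exact matrix recovery, and it is not a matrix of log-odds. The log-odds of a strict ranking are skew-symmetric, have transitive signs, and have no zeros off the diagonal. These restrictions change the answer.

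***Framing the problem:*** We ask four questions.

1. For which $d$ can the ranking be recovered exactly?
2. Beyond that point, how many pairs must be mislabelled?
3. Does rank two, the case used in practice, behave like higher ranks?
4. What changes when comparisons are also missing?

***Our Contributions:*** The following results are for transitive models without ties, with uncorrupted probabilities seen exactly. The lower bounds also hold for every finite number of comparisons per pair.

1. ***Exact risk:*** For even $r\ge4$ and $n\ge4r^2d$, the minimax number of mislabelled pairs jumps from $0$ to $2(r-2)d^2$ as $d$ crosses $n/(4\mu^2r)$ (Theorem 1). For rankings, the risk is between this value and twice it. Without the restriction on $n$, we determine the labelling risk above the threshold within an additive $8d^2$ (Theorem 2).
2. ***Rank two:*** Every rank-two model is identifiable when $n\ge4d+3$, with no incoherence assumption (Theorem 3).
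3. ***Missing data:*** In Theorem 1, a missing pair costs exactly half as much budget as a corrupted one (Theorem 4). With $\omega(n\log n)$ random pairs, fixed $r\ge4$, a per-response corruption rate $\gamma<1/(4r^2)$ and no incoherence assumption, the labelling risk is $(2(r-2)\gamma^2+o(1))n^2$ (Theorem 5).

## 2 Related Work

**Ranking Models:** Rajkumar and Agarwal (2016) study the LR model without corruption. The closest lower bounds are those of Agarwal et al. (2020). They characterize identifiability of BTL weights under corruption and obtain a per-item threshold of one quarter on random comparison graphs. The BTL example in Theorem 3 is their cut obstruction. What is new there is that the same threshold holds for all rank-two models without ties.

Other work on BTL considers Byzantine voters (Datar et al., 2022) or adversaries who alter the sampling design (Lee et al., 2026; Yang and Ma, 2026). We know of no earlier determination of the minimax error for corrupted LR models.

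**Robust Subspace Recovery:** Deterministic low-rank plus sparse decomposition goes back to Chandrasekaran et al. (2011). Hsu et al. (2011) and Netrapalli et al. (2014) reach $d$ of order $n/(\mu^2r)$. The zero-risk half of Theorem 1 is a short form of the known principle that two incoherent matrices cannot differ sparsely (see also Chai and Fan, 2024).

Our main subject is the regime where uniqueness fails. There, Agarwal et al. (2012) give Frobenius rates, up to constants, under a bound on the entries. Without incoherence, Kelner et al. (2023) complete most rows and columns from random entries, and Kong et al. (2023) correct randomly located errors. None of these results determines the number of entries lost to a worst-case adversary.

**Tools:** Our weights come from the principal partition of a matroid, in the form of the lexicographically optimal base of Fujishige (1980). Randomizing according to a reliability score recalls generalized minimum distance decoding (Forney, 1966). The lower bounds use the standard two-point argument.

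## 3 Problem Setting and Solution Approach

### 3.1 Notation

Let $P$ be the preference matrix, $\psi$ the logit function, and $L=\psi(P)$, applied entrywise. Then $L$ is skew-symmetric, so its rank is even. Throughout, $r$ is even and pairs are unordered.

We call $L$ *tie-free* if $L_{ij}\ne0$ for all $i\neq j$. This is the condition $\Delta>0$ that the sample bounds of Nguyen et al. require. A tie-free $L$ is *transitive* if its signs define a linear order.

Let $\operatorname{lev}(L)$ be the largest diagonal entry of the orthogonal projector onto the column space of $L$. The class $\mathcal C(r,\mu)$ consists of the tie-free, transitive, skew-symmetric $n\times n$ matrices with
$$\operatorname{rank}L\le r,\qquad \operatorname{lev}(L)\le\mu^2r/n .$$
Here $1\le\mu\le\infty$, and $\mu=\infty$ means that incoherence is not assumed.

We write $\|D\|_0$ for the largest number of nonzero entries in a row or column of $D$, and $L[I,J]$ for a submatrix. The rank of the rows of $L$ indexed by $I$ is $\rho_L(I)$. Any two rows of a tie-free skew-symmetric matrix are independent, because the corresponding $2\times2$ principal submatrix is invertible.

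### 3.2 Characterization of the Adversary

**Assumption 1.** *The truth is some $L\in\mathcal C(r,\mu)$. The learner knows $r$, $\mu$ and an integer $d\ge1$, and sees a skew-symmetric $M$ with $\|M-L\|_0\le d$.*

This is the adversary of Nguyen et al., with no upper limit on $d$ and with the number $K$ of comparisons per pair taken to infinity. Proposition 1 treats finite $K$.

A *labelling* chooses a winner in every pair, and a *ranking* is a transitive labelling. The loss is the number of pairs whose winner disagrees with $L$. Dividing it by $\binom n2$ gives the distance used by Nguyen et al. Let $\mathcal R_{\rm lab}\le\mathcal R_{\rm rank}$ be the minimax expected losses over randomized labellings and randomized rankings.

The adversary's power comes from the following example.

**Claim 1 (Two models with a sparse difference).** *Let $r\ge4$, let $s\ge1$ be an integer, and let $n\ge2rs$ and $\ell>1/(2s)$. There are disjoint sets $A_1,B_1,\dots,A_{r-2},B_{r-2}$, each of size $s$, and matrices $L^+,L^-\in\mathcal C(r,\infty)$ with $\operatorname{lev}(L^\pm)\le\ell$, such that:*

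1. *$L^+$ and $L^-$ have opposite signs on every pair between $A_b$ and $B_b$, for each $b$;*
2. *they are equal on all other pairs.*

### 3.3 Solution Approach

With $s=2d$, the adversary can present a matrix halfway between $L^+$ and $L^-$. Their orders differ on $4(r-2)d^2$ pairs, so every learner loses at least half that many under one of them.

The difficulty is to show that many competing models cannot do more damage than two. A bound on their pairwise distances is not enough. For example, the words of a binary Hadamard code of length $N$ are at mutual distance $N/2$, yet every guess is at average distance almost $N/2$ from them.

We therefore give each response, in each candidate model, a weight that measures its share of the rank. Two candidates can disagree on a pair only if suitable weights sum to at least one. The decoder uses these weights to decide how far to trust each correction.

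## 4 Fully Observed and Adversarially Corrupted Setting

### 4.1 Algorithm

**Procedure 1: Weights.** *Input:* a skew-symmetric $L$ on an index set $V$, a number $s\ge1$, and a set $F\subseteq V$.

1. Set $I_0=F$ and $\theta_0=0$.
2. For $h=1,2,\dots$, until $V$ is exhausted, choose $I_h\supsetneq I_{h-1}$ to minimize
$$\theta_h=\frac{\rho_L(I_h)-\rho_L(I_{h-1})}{|I_h|-|I_{h-1}|}.$$
3. Return $a_i(L)=s\theta_h$, where $h$ is the first index with $i\in I_h$.

We use two choices of $F$, and make all arbitrary choices by a fixed rule.

- *Plain weights* take $F=\emptyset$.
- *Anchored weights* are for tie-free matrices of rank at most $r$. Start from $F=V$. While deleting some set of at most $2rs$ indices lowers $\rho_L(F)$, delete such a set.

The decoder allows unobserved pairs, for use in Section 5.

**Algorithm 2: Decoder.** *Input:* values $M_{ij}$ on a set $\Omega$ of pairs, and a nonempty family $\mathcal L$ of candidate matrices with their weights.

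1. For each $i$, let $\alpha_i=\min_{L\in\mathcal L}a_i(L)$, and choose a minimizer $L^{(i)}$.
2. For each $i<j$, set $\lambda_{ij}=\max\{0,1-\alpha_i-\alpha_j\}$.
3. With probability $\lambda_{ij}$, output $L^{(i)}_{ij}$. Otherwise, output $M_{ij}$ if the pair is observed and a uniformly random sign if it is not.
4. Label each pair by the sign of its output, resolving zeros arbitrarily.

The minima exist because the weights take only finitely many values.

### 4.2 Analysis

We state three lemmas and then the main result. All proofs are in Appendix A. For a subspace $U$ of a coordinate space, let $U_X$ denote the vectors of $U$ supported on $X$.

**Lemma 1 (Sparse differences).** *Let $D=A-B$, where the columns of $A$ lie in a subspace $U$ and the rows of $B$ lie in a subspace $U'$. Suppose $\|D\|_0\le s$, and let $X$ and $Y$ index the nonzero rows and columns of $D$. Then*
$$|X|,|Y|\le s\operatorname{rank}D,\qquad \operatorname{rank}D\le\dim U_X+\dim U'_Y .$$

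**Lemma 2 (Disagreement requires weight).** *Let $L,L'$ be skew-symmetric matrices on $V$ with $\|L-L'\|_0\le s$. Suppose that either*

- *(a) both carry plain weights; or*
- *(b) both are tie-free of rank at most $r$, both carry anchored weights, and $|V|\ge2r^2s$.*

*Then*
$$L_{ij}\ne L'_{ij}\quad\Longrightarrow\quad a_i(L)+a_j(L')\ge1. \tag{1}$$
*Moreover, $\sum_ia_i(L)=s\operatorname{rank}L$ in case (a), and $\sum_ia_i(L)\le s(r-2)$ in case (b).*

**Lemma 3 (Error of the decoder).** *Suppose that (1) holds for all $L,L'\in\mathcal L$, and that each candidate differs from $M$ on at most $d$ observed pairs per response. Then, for every $L\in\mathcal L$:*

1. *the expected number of observed pairs on which Algorithm 2 outputs a value other than $L_{ij}$ is at most $d\sum_ia_i(L)$;*
2. *if $L$ is tie-free, an unobserved pair $\{i,j\}$ is mislabelled with probability at most $(a_i(L)+a_j(L))/2$.*

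The parameters $s$ and $d$ in these lemmas need not be integers. The next theorem answers Questions 1 and 2.

**Theorem 1 (Exact minimax risk in LR models).** *Let $r\ge4$ and $n\ge4r^2d$. Under Assumption 1:*

1. *If $d<n/(4\mu^2r)$, then $\mathcal R_{\rm lab}=\mathcal R_{\rm rank}=0$.*
2. *If $d>n/(4\mu^2r)$, then*
$$\mathcal R_{\rm lab}=2(r-2)d^2,\qquad 2(r-2)d^2\le\mathcal R_{\rm rank}\le4(r-2)d^2 .$$

*Part 1 does not need $n\ge4r^2d$, and the lower bounds in part 2 need only $n\ge4rd$.*

**Remark 1 (How far the assumption can be relaxed).** For exact recovery with $r\ge4$, the constant $512$ can be replaced by $4$ and by nothing smaller. For accuracy $\epsilon$, much more corruption may be tolerable. In the range of part 2, a labelling with expected error fraction at most $\epsilon$ exists if and only if
$$d\le\frac12\sqrt{\frac{\epsilon\,n(n-1)}{r-2}} .$$
This condition does not involve $\mu$. It is also necessary for rankings, and it becomes sufficient for them when the right side is divided by $\sqrt2$.

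**Remark 2 (Scope of the lower bound).** The lower bound covers all preprocessing of $M$, including the augmentation by dummy responses proposed by Nguyen et al. The lost pairs need not be close contests: multiplying $L^\pm$ by a large constant brings their probabilities arbitrarily near $0$ or $1$.

**Theorem 2 (All ranks and budgets).** *Let $r\ge2$ and $d>n/(4\mu^2r)$, and put $\Phi=\min\{2rd^2,\,nd/2\}$. Under Assumption 1,*
$$\Phi-8d^2\le\mathcal R_{\rm lab}\le\Phi,\qquad \mathcal R_{\rm rank}\le2\Phi .$$

Leaving the data uncleaned mislabels at most $nd/2$ pairs. So when $d>n/(4r)$, the low-rank assumption saves at most $8d^2$ labels in the worst case.

For Question 3, the factor $r-2$ suggests that rank two is special. This holds far beyond the range of Theorem 1.

**Theorem 3 (Rank two needs no incoherence).** *Let $r=2$, under Assumption 1. If $n\ge4d+3$, then $M$ determines $L$, so both risks vanish for every $\mu$. If $2\le n\le4d$ and $\mu=\infty$, both risks are at least $\frac12\lfloor n^2/4\rfloor$, even over BTL models alone.*

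For comparison, Corollary 1 of Nguyen et al. allows $d\le n/(1024\mu^2)$ for BTL, in polynomial time.

**Proposition 1 (Finitely many comparisons).** *Suppose each pair is compared $K$ times independently, and the adversary replaces the outcomes on at most $d$ pairs per response. The lower bounds of Theorem 1 hold for every $K$. On the subclass with $0<\Delta\le|L_{ij}|\le\Lambda$ for $i\ne j$, its upper bounds hold up to an additive $Ce^{-cK}$, where $C,c>0$ depend on $n,r,d,\mu,\Delta,\Lambda$.*

## 5 Partially Observed and Adversarially Corrupted Setting

We answer Question 4 for two patterns of missing data. In both, the loss counts all pairs, observed or not.

Nguyen et al. note that a missing pair can be treated as a corrupted one. Doing so overcharges it by exactly a factor of two.

**Theorem 4 (Adversarially missing pairs).** *Suppose the adversary deletes at most $e$ pairs per response and corrupts at most $d$ of the remaining pairs per response. Here $d,e\ge0$ are known integers, not both zero. Then Theorem 1 holds with $d$ replaced by $d+e/2$ in all its inequalities and formulas.*

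Under random sampling, the constant of Theorem 1 survives even when almost all pairs are missing.

**Theorem 5 (Sparse random comparisons).** *Fix $r\ge4$ and $0<\gamma<1/(4r^2)$, and let $L\in\mathcal C(r,\infty)$. Each pair is observed independently with probability $p$, where $pn/\log n\to\infty$. After seeing the sample, the adversary arbitrarily changes the log-odds of at most $\gamma pn$ observed pairs per response. Then, as $n\to\infty$,*
$$\mathcal R_{\rm lab}=\bigl(2(r-2)\gamma^2+o(1)\bigr)n^2,\qquad \mathcal R_{\rm rank}\le\bigl(4(r-2)\gamma^2+o(1)\bigr)n^2 .$$

**Remark 3 (More pairs do not help).** At such a corruption rate, comparing all pairs is asymptotically no better than comparing $\omega(n\log n)$ random ones. The partially observed guarantee of Nguyen et al. covers BTL models and corruptions of small magnitude. Theorem 5 gives the error floor for any extension to higher rank and unrestricted magnitudes without incoherence.

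## 6 Generalization to Other Models

Theorems 1–5 hold for any strictly increasing link from $(0,1)$ onto $\mathbb R$ with $\psi(1-x)=-\psi(x)$, such as the probit, with BTL replaced by the corresponding score model. Lemmas 1–3 do not use transitivity, so all statements about $\mathcal R_{\rm lab}$ remain true when cyclic preferences are allowed. Plain weights also give the exact Hamming risk of ordinary RPCA.

**Corollary 1 (Exact risk of RPCA without incoherence).** *There is a randomized decoder, depending only on $M$ and $d$, that gets at most $4d^2\operatorname{rank}A$ entries wrong in expectation for every real matrix $A$ with $\|M-A\|_0\le d$. For matrices of rank at most $k$ with both dimensions at least $4kd$, the minimax expected number of wrong entries is exactly $4kd^2$.*

## 7 Discussion

**Labellings and rankings:** Pairwise training needs only labels, and for these our formula is exact. The output of Algorithm 2 may contain cycles. We do not know whether a ranking can attain $2(r-2)d^2$.

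**Computation:** The lower bounds apply to every algorithm. The upper bounds optimize over all models consistent with the data, and we do not claim that the same constants are attainable in polynomial time.

**Remaining ranges:** We do not decide the boundary case $d=n/(4\mu^2r)$. Above the threshold with $4rd\le n<4r^2d$, our bounds place $\mathcal R_{\rm lab}$ between $2(r-2)d^2$ and $2rd^2$. The log-odds in Claim 1 vary widely in size, so bounding $\Lambda/\Delta$ might lower the risk.

## 8 Conclusions

For transitive, tie-free models with $r\ge4$ and $n\ge4r^2d$, incoherence determines where errors begin but not how many there are. Above the threshold, the optimal worst-case expected loss is exactly $2(r-2)d^2$ labels. In rank two, the absence of ties replaces incoherence altogether.

## Appendix A: Proofs

We repeatedly use two consequences of the triangle inequality.

- **Two-point bound.** If two models can produce the same data and their orders differ on $N$ pairs, every estimator has expected loss at least $N/2$ under one of them.
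- **Doubling bound.** If one random labelling has expected loss at most $N$ against every candidate, then any two candidate orders differ on at most $2N$ pairs. Returning any candidate's order therefore gives a ranking with loss at most $2N$.

### A.1 Proof of Claim 1

Write $u\wedge v=uv^\top-vu^\top$. Choose the sets $A_b,B_b$ arbitrarily, and call $A_b\cup B_b$ block $b$. There are $n'=n-2s(r-2)\ge4s$ responses outside the blocks.

*Background.* Give the responses distinct angles $\varphi_i\in[0,\pi)$ and radii $t_i>0$ as follows.

- Outside responses have radius $1$ and angles $\pi h/n'$, for $0\le h<n'$.
- Block responses have radius $\tau$, and each block takes its angles in its own subinterval of $(0,\pi/n')$.

Take these subintervals disjoint and so short that, for some $\beta>0$, the quantity $|\sin(\varphi_j-\varphi_i)|$ is below $\beta$ within each block and above $\beta$ between different blocks. With $\xi_i=t_i\cos\varphi_i$ and $\zeta_i=t_i\sin\varphi_i$,
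$$(\xi\wedge\zeta)_{ij}=t_it_j\sin(\varphi_j-\varphi_i).$$
This matrix is tie-free and orders the responses by angle. Each block is consecutive in that order.

*The two models.* Let $u_b,v_b$ be the indicator vectors of $A_b,B_b$. Taking the same sign throughout, define
$$L^\pm=\xi\wedge\zeta\ \pm\ \tau^2\beta\sum_{g=1}^{(r-2)/2}(u_{2g-1}\pm u_{2g})\wedge(v_{2g-1}\pm v_{2g}).$$
Each matrix has rank at most $r$. Expanding gives
$$L^\pm=\xi\wedge\zeta+\tau^2\beta\sum_g\bigl(u_{2g-1}\wedge v_{2g}+u_{2g}\wedge v_{2g-1}\bigr)\ \pm\ \tau^2\beta\sum_bu_b\wedge v_b .$$
The middle term is common to both models. It changes only entries between different blocks, each by at most $\tau^2\beta$, so it changes no sign. The last term dominates the background between $A_b$ and $B_b$, and vanishes elsewhere.

Thus $L^+$ puts all of $A_b$ before $B_b$, while $L^-$ does the reverse, and all other pairs are ordered by angle. Both matrices are tie-free and transitive, and properties 1 and 2 hold.

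*Incoherence.* The column space of $L^\pm$ lies in the span of the $r$ vectors $\xi$, $\zeta$, $u_{2g-1}\pm u_{2g}$ and $v_{2g-1}\pm v_{2g}$. At $\tau=0$, these vectors are nonzero and orthogonal, and $\|\xi\|^2=\|\zeta\|^2=n'/2$. The projector onto their span then has diagonal $1/(2s)$ on the blocks and $2/n'\le1/(2s)$ outside them. It is continuous in $\tau$ at $0$, so $\operatorname{lev}(L^\pm)\le\ell$ for small $\tau>0$. ∎

### A.2 Proof of Lemma 1

Choose $\operatorname{rank}D$ columns that span the column space of $D$. Their supports cover $X$, so $|X|\le s\operatorname{rank}D$. The same argument with rows bounds $|Y|$.

The space $U'_Y$ is the intersection of $U'$ with the coordinate subspace on $Y$. Hence every $y\perp U'_Y$ can be written as $y=y'+z$, where $y'\perp U'$ and $z$ vanishes on $Y$. Then $Dz=0$ and $By'=0$, so $Dy=Ay'\in U$. The vector $Dy$ is also supported on $X$.

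Thus $D$ maps a subspace of codimension $\dim U'_Y$ into $U_X$, which gives the rank bound. ∎

### A.3 Proof of Lemma 2

*Step 1: total weight.* Telescoping gives
$$\sum_ia_i(L)=s\bigl(\operatorname{rank}L-\rho_L(F)\bigr).$$
This proves the formula in case (a).

In case (b), suppose the construction of $F$ made $r-1$ deletions. At that point, at least $|V|-2rs(r-1)\ge2$ rows would remain, with rank at most one. This is impossible for a tie-free matrix. So there are at most $r-2$ deletions, $|F|\ge2$, and $\rho_L(F)\ge2$.

*Step 2: deleting light rows loses little rank.* For $h\ge1$, the ratio that $I_{h+1}$ would have given at step $h$ is a weighted average of $\theta_h$ and $\theta_{h+1}$. Minimality of $\theta_h$ therefore implies $\theta_h\le\theta_{h+1}$. We claim that
$$\rho_L(I_k)-\rho_L(I_k\setminus X)\le\theta_k|X| \tag{2}$$
for every $X\subseteq I_k$ in case (a), and for every such $X$ with $|X|\le2rs$ in case (b).

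Put $T_h=F\cup(I_h\setminus X)$ and $N_h=(I_h\setminus I_{h-1})\setminus X$. By the choice of $F$, the rows in $F\setminus X$ span those in $F$. Hence $\rho_L(T_k)=\rho_L(I_k\setminus X)$.

We have $T_h=T_{h-1}\cup N_h$ and $T_{h-1}\subseteq I_{h-1}$. Submodularity of rank and minimality of $\theta_h$ give
$$\rho_L(T_h)-\rho_L(T_{h-1})\ \ge\ \rho_L(I_{h-1}\cup N_h)-\rho_L(I_{h-1})\ \ge\ \theta_h|N_h| .$$
Subtract this from $\rho_L(I_h)-\rho_L(I_{h-1})=\theta_h|I_h\setminus I_{h-1}|$ and sum over $1\le h\le k$. Since $T_0=I_0$,
$$\rho_L(I_k)-\rho_L(T_k)\le\sum_{h=1}^k\theta_h\,|X\cap(I_h\setminus I_{h-1})|\le\theta_k|X| .$$
This proves (2).

*Step 3: disagreement.* Suppose $L_{ij}\ne L'_{ij}$. Let $I$ be the first set in the chain of $L$ that contains $i$, and let $J$ be the first set in the chain of $L'$ that contains $j$. Then $D=L[I,J]-L'[I,J]$ is nonzero.

Apply Lemma 1 with $U$ the column space of $L[I,V]$ and $U'$ the row space of $L'[V,J]$. By rank–nullity and skew-symmetry,
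$$\dim U_X=\rho_L(I)-\rho_L(I\setminus X),\qquad \dim U'_Y=\rho_{L'}(J)-\rho_{L'}(J\setminus Y).$$
In case (b), $\operatorname{rank}D\le2r$, so $|X|,|Y|\le2rs$. Thus (2) applies in either case, and
$$\operatorname{rank}D\le\frac{a_i(L)}s|X|+\frac{a_j(L')}s|Y|\le\bigl(a_i(L)+a_j(L')\bigr)\operatorname{rank}D .$$
Dividing by $\operatorname{rank}D$ proves (1). ∎

### A.4 Proof of Lemma 3

If $\lambda_{ij}>0$, then $a_i(L^{(i)})+a_j(L^{(j)})<1$, so (1) gives $L^{(i)}_{ij}=L^{(j)}_{ij}$. Call this common value $Z_{ij}$.

Fix $L\in\mathcal L$, write $a_i=a_i(L)$, and define two graphs:

- $G$ consists of the observed pairs with $L_{ij}\ne M_{ij}$.
- $H$ consists of the observed pairs with $\lambda_{ij}>0$ and $Z_{ij}\ne M_{ij}$.

Both have maximum degree at most $d$. For $H$, this is because every edge at $i$ is a disagreement between $M$ and the single candidate $L^{(i)}$.

Split each weight into two nonnegative parts:
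$$x_i=\frac{a_i+\alpha_i}2\ge\alpha_i,\qquad y_i=\frac{a_i-\alpha_i}2 .$$
We show that each observed pair satisfies
$$\Pr(\text{output}\ne L_{ij})\le\mathbf 1_{ij\in G}\,(x_i+x_j)+\mathbf 1_{ij\in H}\,(y_i+y_j). \tag{3}$$

*Case 1: $\lambda_{ij}=0$, or $Z_{ij}=L_{ij}$.* An error occurs only if the decoder outputs $M_{ij}$ and $ij\in G$. The decoder falls back on $M_{ij}$ with probability $1-\lambda_{ij}\le\alpha_i+\alpha_j\le x_i+x_j$. So (3) holds.

*Case 2: $\lambda_{ij}>0$ and $Z_{ij}\ne L_{ij}$.* Apply (1) to $(L,L^{(j)})$ and to $(L^{(i)},L)$. This gives
$$a_i+\alpha_j\ge1,\qquad \alpha_i+a_j\ge1. \tag{4}$$
Consequently, $x_i+x_j\ge1$ and $y_i+y_j\ge1-\alpha_i-\alpha_j=\lambda_{ij}$. If $ij\in G$, the first inequality gives (3). Otherwise $M_{ij}=L_{ij}\ne Z_{ij}$, so $ij\in H$ and the error probability is $\lambda_{ij}$. The second inequality then gives (3).

Summing (3) bounds the expected number of errors by
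$$d\sum_ix_i+d\sum_iy_i=d\sum_ia_i .$$

Now consider an unobserved pair. In Case 1, it is mislabelled with probability $(1-\lambda_{ij})/2\le(a_i+a_j)/2$. In Case 2, by (4), the probability is at most
$$\lambda_{ij}+\frac{1-\lambda_{ij}}2=1-\frac{\alpha_i+\alpha_j}2\le\frac{a_i+a_j}2 .$$
This proves the second assertion. ∎

### A.5 Proof of Theorems 1 and 4

Put $s=2d+e$, with $e=0$ for Theorem 1, and let $\ell=\mu^2r/n$. Let $\mathcal L$ be the set of members of $\mathcal C(r,\mu)$ that differ from the data on at most $d$ observed pairs per response. It contains the truth, and any two of its members satisfy $\|L-L'\|_0\le s$.

*Below the threshold.* Here $2s\ell<1$. Apply Lemma 1 to $D=L-L'$, with $U$ the column space of $L$ and $U'$ the row space of $L'$.

The projector onto $U_X$ is dominated by the projector onto $U$, and its diagonal vanishes outside $X$. Taking its trace gives $\dim U_X\le\ell|X|$. Likewise, $\dim U'_Y\le\ell|Y|$. Hence $\operatorname{rank}D\le2s\ell\operatorname{rank}D$, which forces $D=0$. The truth is therefore the only candidate.

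*Lower bound above the threshold.* Here $\ell>1/(2s)$ and $n\ge2rs$, so Claim 1 applies. Decompose the complete bipartite graph between each $A_b$ and $B_b$ into $s$ perfect matchings. Present the values of $L^+$ on $d$ matchings and those of $L^-$ on another $d$, and delete the remaining $e$. On all other pairs, present the common value.

These data are admissible under both models. Their orders differ on $(r-2)s^2$ pairs, so the two-point bound gives risk at least $(r-2)s^2/2$.

*Upper bound.* Since $n\ge2r^2s$, Lemma 2(b) applies to $\mathcal L$. By Lemma 3, the decoder has expected loss at most
$$\Bigl(d+\frac e2\Bigr)\sum_ia_i(L)\le\frac{(r-2)s^2}2=2(r-2)\Bigl(d+\frac e2\Bigr)^2$$
against every $L\in\mathcal L$. The doubling bound gives the statement for rankings. ∎

### A.6 Proof of Theorem 2 and Corollary 1

Run Algorithm 2 with plain weights, $s=2d$, and the family of all skew-symmetric $L$ with $\|M-L\|_0\le d$. By Lemmas 2(a) and 3,
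$$\mathbb E\,\#\{\text{pairs with a wrong value}\}\le2d^2\operatorname{rank}L \tag{5}$$
for each such $L$. Returning the signs of $M$ loses at most $nd/2$ pairs. These two estimators and the doubling bound give the upper bounds in Theorem 2.

For the lower bound, let $r'=\min\{r,\,2\lfloor n/(8d)\rfloor\}$. Then $n\ge4r'd$ and $2(r'-2)d^2\ge\Phi-8d^2$. If $r'\le2$, there is nothing to prove. Otherwise, use the lower-bound argument of A.5 with rank $r'$, $s=2d$ and $\ell=\mu^2r/n$.

For Corollary 1, apply (5) to
$$\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},$$
embedding the data in the same way. This matrix has rank $2\operatorname{rank}A$, and each entry of $A$ corresponds to one pair.

For the matching lower bound, take $2k$ disjoint diagonal blocks of size $2d\times2d$. Let $A$ be the indicator matrix of $k$ of them, and $A'$ that of the other $k$. Let $M$ be the indicator of a $d$-regular pattern in every block. Then $\|M-A\|_0=\|M-A'\|_0=d$, while $A$ and $A'$ differ in $8kd^2$ entries. Every decoder gets at least half that many wrong in expectation under one of them. ∎

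### A.7 Proof of Theorem 3

Let $n\ge4d+3$, and suppose two distinct candidates $L,L'$ exist. Then $D=L-L'$ has $\|D\|_0\le2d$ and rank $2$ or $4$.

*Rank $2$.* By Lemma 1, $D$ has at most $4d$ nonzero rows. So $L$ and $L'$ agree on the rows and columns indexed by some two-element set $J$. Since $L[J,J]$ is invertible and $L$ has rank two,
$$L=L[\,\cdot\,,J]\;L[J,J]^{-1}\,L[J,\cdot\,].$$
The same formula holds for $L'$. Hence $L=L'$, a contradiction.

*Rank $4$.* The column space of $D$ is then the sum of those of $L$ and $L'$, so $L=DT$ for some matrix $T$. Any two rows of $L$ are independent, and hence so are any two rows of $D$. The same is true of an $n\times4$ submatrix whose columns span the column space of $D$.

This submatrix has no zero row, and at most four of its rows have exactly one nonzero entry. It has at most $8d$ nonzero entries in total. Therefore $2n-4\le8d$, again a contradiction.

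*The BTL example.* Let $n\le4d$. Partition the responses into sets $A,B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Take distinct scores $w_i$ and a number $t>\max_{i,j}|w_i-w_j|$. The BTL models with scores $w\pm t\mathbf 1_B$ agree within $A$ and within $B$, and have opposite signs on all $\lfloor n^2/4\rfloor$ pairs between them.

Split $A=A'\cup A''$ and $B=B'\cup B''$ into parts of size at most $d$. Present one model on $A'\times B'$ and $A''\times B''$, and the other on all remaining pairs. These data are admissible under both models, so the two-point bound applies. ∎

### A.8 Proof of Proposition 1

For the lower bounds, the adversary redraws the $K$ outcomes on each corrupted pair with success probability $\psi^{-1}(M_{ij})$. The data then have the same law under both models. The same device applies to the other two-point examples for preferences.

For the upper bounds, note that the subclass is compact. Rank and signs are preserved in the required sense under limits: rank cannot increase, and $|L_{ij}|\ge\Delta$ fixes the signs. Incoherence is also preserved. If $L_k\to L$, a subsequence of the column-space projectors converges to a projector whose range contains the columns of $L$.

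Call an order *$\eta$-consistent* with $M$ if some member of the subclass has that order and is entrywise within $\eta$ of $M$ outside a graph of maximum degree $d$. Call a set of orders *$\eta$-confusable* if all its members are $\eta$-consistent with one skew-symmetric $M$ whose entries lie in $[-\Lambda,\Lambda]$.

There are finitely many graphs. So, by compactness, a set that is $\eta$-confusable for every $\eta>0$ is $0$-confusable. There are also finitely many sets of orders. Hence, for some $\eta_0>0$, every $\eta_0$-confusable set is $0$-confusable.

Clip the empirical logits to $[-\Lambda,\Lambda]$, and collect all orders that are $\eta_0$-consistent with them. If there are none, output any ranking. Otherwise, choose a matrix $M'$ witnessing that this set is $0$-confusable, and apply the estimator of Theorem 1 to $M'$.

By Hoeffding's inequality, all empirical logits before corruption are within $\eta_0$ of the truth, except with probability exponentially small in $K$. On that event, the true order is also the order of some $L'\in\mathcal C(r,\mu)$ with $\|M'-L'\|_0\le d$. The loss depends only on the order, so the bounds of Theorem 1 apply. Off that event, the loss is at most $\binom n2$. ∎

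### A.9 Proof of Theorem 5

Fix $\delta>0$ small enough that $2r^2(2\gamma+\delta)\le1-\delta$. We let $n\to\infty$ and then $\delta\to0$.

*Lower bound.* Use the example of A.5 with $d=\lfloor(1-\delta)\gamma n\rfloor$ and $e=0$. Its two corruption graphs have maximum degree $d$. By the Chernoff bound and a union bound, with probability $1-o(1)$ both meet the sample $\Omega$ in at most $\gamma pn$ pairs per response. On that event, the adversary presents the same data under both models. The risk is therefore at least $(1-o(1))\,2(r-2)d^2$.

*Upper bound, Step 1: a uniform sampling event.* Put $m=\lceil\delta^{-2}\rceil$, $\eta=\delta^2/m^2$ and $s=(2\gamma+\delta)n$.

We use the following bound (Warren, 1968; Pollack and Roy, 1993). For an absolute constant $C$, any $N$ real polynomials of degree at most $k$ in $v\le N$ variables realize at most $(CkN/v)^v$ sign vectors in $\{-,0,+\}^N$. The entries of a matrix of rank at most $2r$ are quadratic polynomials in $4rn$ variables. So these matrices have $\exp(O(n\log n))$ sign patterns.

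Consider all functions on pairs of the following two forms:

1. $f_{ij}=\mathbf 1_{D_{ij}\ne0}\,(\mathbf 1_{i\in W}+\mathbf 1_{j\in W})$, where $D$ is skew-symmetric of rank at most $2r$ and $W\subseteq[n]$.
2. $f_{ij}=\min\{q_{ij},1-q_{ij}\}\,\mathbf 1_{i,j\in V}$, where $V\subseteq[n]$ and $q_{ij}$ is the fraction of some $L^1,\dots,L^m\in\mathcal C(r,\infty)$ with positive $(i,j)$ entry.

There are $\exp(O(n\log n))$ such functions, with the implied constant depending on $r$ and $m$. All take values in $[0,2]$. By Bernstein's inequality, each satisfies
$$\Bigl|\sum_{ij\in\Omega}f_{ij}-p\sum_{i<j}f_{ij}\Bigr|\le\eta pn^2 \tag{6}$$
except with probability at most $2\exp(-\eta^2pn^2/6)$. Since $pn/\log n\to\infty$, (6) holds for all of them simultaneously with probability $1-o(1)$. The complementary event contributes $o(n^2)$ to the risk, so assume (6) from now on.

*Step 2: candidates differ sparsely on most rows.* Let $\mathcal L$ consist of the members of $\mathcal C(r,\infty)$ that differ from the data on at most $\gamma pn$ observed pairs per response. For $L,L'\in\mathcal L$, let $W$ index the rows of $D=L-L'$ with more than $s$ nonzero entries.

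Each row of $D$ has at most $2\gamma pn$ observed nonzero entries. Applying (6) to the first form gives
$$ps|W|\le2\gamma pn|W|+\eta pn^2,$$
so $|W|\le\delta n/m^2$.

*Step 3: every prior admits a good labelling.* Let $\pi$ be any distribution on the finitely many orders of members of $\mathcal L$, and let $\pi_{ij}$ be the probability that $i$ beats $j$. For $m$ independent draws from $\pi$, the empirical fractions satisfy $\mathbb E|q_{ij}-\pi_{ij}|\le1/(2\sqrt m)$. So we can fix $L^1,\dots,L^m\in\mathcal L$ with
$$\sum_{i<j}|q_{ij}-\pi_{ij}|\le\delta n^2 .$$

Remove the sets $W$ of Step 2 for all pairs of these matrices. The remaining set $V$ has $|V|\ge(1-\delta)n\ge2r^2s$. The restrictions $L^k[V,V]$ are tie-free, have rank at most $r$, and pairwise differ in at most $s$ entries per row.

Apply Lemmas 2(b) and 3 to these restrictions, with $d=\gamma pn$. We obtain a random labelling of the observed pairs inside $V$ with expected loss at most $\gamma pn\,s(r-2)$ against each $L^k$. Averaged over $k$, any label on the pair $\{i,j\}$ has loss at least $\min\{q_{ij},1-q_{ij}\}$. Hence
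$$\sum_{ij\in\Omega,\ i,j\in V}\min\{q_{ij},1-q_{ij}\}\le\gamma pn\,s(r-2).$$

Now apply (6) to the second form, restore the at most $\delta n^2$ pairs not inside $V$, and replace $q$ by $\pi$. This gives
$$\sum_{i<j}\min\{\pi_{ij},1-\pi_{ij}\}\le\bigl((r-2)\gamma(2\gamma+\delta)+\eta+2\delta\bigr)n^2 . \tag{7}$$
The left side is the expected loss, under $\pi$, of the majority labelling.

*Step 4: one labelling for all candidates.* Inequality (7) holds for every $\pi$. By von Neumann's minimax theorem for finite games, a single random labelling has expected loss at most the right side of (7) against every member of $\mathcal L$. This labelling depends only on the data, and $\mathcal L$ contains the truth.

Letting $\delta\to0$ gives the formula for $\mathcal R_{\rm lab}$. The doubling bound gives the statement for rankings. ∎
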